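\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OU}{\textsc{ou}}
\newcommand{\ROU}{\textsc{rou}}
\newcommand{\DROU}{\textsc{drou}}
\newcommand{\DD}{{\rm d}}
\newcommand{\e}{\epsilon}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{t^{\star}}

\begin{document}
\title{Exact transient asymptotics for reflected\\ Ornstein-Uhlenbeck processes and reflected diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We consider a one-dimensional diffusion with small noise, reflected at $0$ or at $0$ and $d$, and the probability that at time $T$ it exceeds an interior level lying above the noiseless path. The drift is smooth with bounded derivatives and, if there is an upper boundary, satisfies a monotonicity condition near and beyond it. For interior starting points we determine this probability up to an exponentially small relative error. It is the corresponding probability without reflection, plus a stationary tail probability that is present only when $T$ exceeds an explicit threshold.

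For reflected and doubly reflected Ornstein-Uhlenbeck processes we obtain closed-form exact asymptotics and most likely paths, for every starting point and every position of the mean. This sharpens the logarithmic asymptotics of Huang, Mandjes and Spreij, and settles the case of a mean above the upper boundary, which they left open. For levels above the mean we also treat horizons that grow at an arbitrary speed as the noise vanishes.
\end{abstract}

\section{Introduction}
An Ornstein-Uhlenbeck (\OU) process is a natural model for a quantity that fluctuates around an equilibrium. If the quantity is a queue length or the content of a buffer, it has to be kept in a half-line or an interval. This leads to the reflected (\ROU) and doubly reflected (\DROU) processes. Ward and Glynn \cite{WG1,WG2} obtained \ROU{} as a limit of queues with reneging and studied its basic properties. The stationary laws are truncated Normal, but the transient laws are in general available only through transforms or eigenfunction series \cite{Lin}.

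With small noise, \DROU{} is the solution of
\[
\DD Z_t=(\alpha-\gamma Z_t)\DD t+\sqrt{\e}\,\sigma\,\DD B_t+\DD L_t-\DD U_t,\qquad Z_0=x\in[0,d].
\]
Here $\alpha\in\rr$, $\gamma,\sigma>0$, and $B$ is a standard Brownian motion. The nondecreasing processes $L$ and $U$ keep $Z$ in $[0,d]$, and grow only when $Z=0$ and $Z=d$, respectively. Omitting $U$ gives the \ROU{} process $Y$, and omitting both gives the free process $X$. The dependence of these processes on $\e$ is suppressed. We write $m=\alpha/\gamma$ for the mean and $x(t)=m+(x-m)e^{-\gamma t}$ for the noiseless free path.

\medskip

Huang, Mandjes and Spreij \cite[Thms.\ 3.3 and 4.2]{HMS} proved that, for $0<m<d$ and $x(T)<b<d$,
\begin{equation}\label{HMS}
\lim_{\e\to0}\e\log\pp_x(Z_T\geqslant b)=-J(T),\qquad J(T):=\frac{\gamma\,(b-x(T))^2}{\sigma^2(1-e^{-2\gamma T})},
\end{equation}
and likewise for $Y$. This is the decay rate of the free process. The result leaves the subexponential factor undetermined, and it needs the mean to lie inside the state space. For $m>d$ the action functional has a discontinuous integrand, and the variational problem is left unsolved in \cite[Section 4]{HMS}. (The other question raised there, on large deviations of the loss process $U$, is addressed by Glynn and Wang \cite{GW}.)

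The general theory for reflected diffusions \cite{AO,DP} is also logarithmic. Finer results are known for related models. Reflected Brownian motion with drift has an explicit transient law \cite{Har}. Knessl \cite{Kn} and Zhen and Knessl \cite{ZK} derive asymptotic approximations for the Erlang loss model and the Halfin-Whitt diffusion, and Zhao et al.\ \cite{Zhao} obtain exact asymptotics for exit probabilities of \OU{} bridges. Optimal paths that wait on a boundary are familiar from Markovian queues \cite{SW,MR}. Without reflection, expansions under nondegeneracy conditions are classical \cite{Az}.

\medskip

Our first goal is to determine the exact effect of reflection, for a general smooth drift $\mu$. Let $\ts=\int_0^b\DD y/|\mu(y)|$ if $\mu<0$ on $[0,b]$, and $\ts=\infty$ otherwise. We show that, for an interior starting point and an interior level $b$ above the noiseless position at time $T$,
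\begin{equation}\label{MAIN}
\pp_x(Z_T\geqslant b)=\Big(\pp_x(X_T\geqslant b)+\one_{\{T>\ts\}}\,\Pi_\e\Big)\big(1+O(e^{-c/\e})\big)
\end{equation}
for some $c>0$, where $\Pi_\e$ is an explicit stationary tail probability. No convexity is needed, and the optimal path may be degenerate or non-unique. The upper boundary requires the monotonicity condition (\ref{U}), which every \OU{} process satisfies; for $Y$ no such condition is needed. A start on the boundary multiplies the free term by an explicit constant. For a start at $d$ we prove this when the optimal free path is unique.

The proof rests on Siegmund duality \cite{Sieg}, in a pathwise form as in \cite{CS,SR}. It splits the rare event into two events for a path without reflection, so the discontinuous action functional never appears. Section \ref{S2} prepares the estimates for the free process, Section \ref{S3} treats one boundary, and Section \ref{S4} treats two.

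\medskip

Our second goal, pursued in Section \ref{S5}, is to make these results explicit for \ROU{} and \DROU{} with arbitrary $\alpha\in\rr$. If $\alpha\geqslant0$, the rate (\ref{HMS}) holds and we find the prefactor, which is of order $\sqrt\e$. If $\alpha<0$, this remains true only before an explicit critical time. From that time on the decay rate is constant, the prefactor is of order one, and the most likely path passes through the boundary. By symmetry this also solves the case $m>d$, for both tails. We then let $T\to\infty$ together with $\e\to0$, for levels above the mean. Section \ref{S6} discusses the assumptions.

\section{Transient asymptotics for free diffusions}\label{S2}
The aim of this section is to describe how the free tail probability reacts to small changes of the starting point and the horizon. In Sections \ref{S2}--\ref{S4}, $\mu$ and $\nu$ are $C^\infty$ functions on $\rr$ whose derivatives of every positive order are bounded. We put $\mu_\e=\mu+\e\nu$ and consider
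\begin{equation}\label{SDE}
\DD X_t=\mu_\e(X_t)\DD t+\DD W_t,\qquad W=\sqrt\e\,B,\qquad X_0=x.
\end{equation}
The term $\e\nu$ accommodates state-dependent noise. Indeed, the substitution $z\mapsto\int_0^z\DD y/\sigma(y)$ turns a drift $\beta(\cdot)$ and a volatility $\sqrt\e\,\sigma(\cdot)>0$ into (\ref{SDE}), with $\mu=\beta/\sigma$ and $\nu=-\sigma'/2$ in the new variable. Our assumptions then refer to these transformed coefficients.

Let $x(\cdot)$ solve $\dot x=\mu(x)$ with $x(0)=x$. We fix $T>0$ and $b>x(T)$, and allow a horizon $T_\e\to T=:T_0$. Put
\[
F_\e(t,y)=\pp_y(X_t\geqslant b),\qquad F_\e=F_\e(T_\e,x).
\]
For $t>0$ the function $F_\e(t,y)$ is smooth and solves the backward equation $\partial_tF=\frac\e2\partial_y^2F+\mu_\e\partial_yF$. We write $u_\e\sim v_\e$ if $u_\e/v_\e\to1$. We write $u_\e\ll v_\e$ if $u_\e/v_\e=O(e^{-c/\e})$ for some $c>0$, and $u_\e\simeq v_\e$ if $u_\e-v_\e\ll v_\e$.

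Let $\Omega$ be the space of continuous functions $w$ on $[0,T+1]$ with $w(0)=0$, with the uniform norm. Equation (\ref{SDE}) can be solved with any $w\in\Omega$ in place of $W$, forwards or backwards in time, and also for $\e=0$. The solution is jointly continuous in $\e$, $w$ and the initial time and position. Events can therefore be regarded as subsets of $\Omega$.

We recall Schilder's theorem \cite[Thm.\ 5.2.3]{DZ}: $W$ satisfies the large deviations principle on $\Omega$ with speed $1/\e$ and good rate function $I(w)=\frac12\int_0^{T+1}\dot w^2\DD t$ (infinite unless $w$ is absolutely continuous). We use the upper bound in the following form.

\begin{lemma}\label{LD}
Let $C^\e\subset\Omega$ be Borel sets. Let $C$ be a closed set containing every limit of a sequence $w_k\in C^{\e_k}$ with $\e_k\to0$. If $I>r$ on $C$, then $\pp(W\in C^\e)\ll e^{-r/\e}$.
\end{lemma}
\begin{proof}
As $I$ is good, $\inf_CI>r+c$ for some $c>0$. The closures of $\bigcup_{\e<1/k}C^\e$ decrease to a subset of $C$. Hence one of them misses the compact set $\{I\leqslant r+c\}$, and we apply Schilder's upper bound to it.
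\end{proof}

Let $A^\e=\{X_{T_\e}\geqslant b\}$ and $J=\min_{A^0}I$. A solution $f$ of (\ref{SDE}) on $[0,T]$, with $\e=0$ and driven by a minimizer, is called an \emph{optimal free path}.

\begin{proposition}\label{FREE}
We have $\e\log F_\e(t,y)\to-J$ as $(\e,t,y)\to(0,T,x)$. Every optimal free path satisfies $f(T)=b$ and
\[
q:=\dot f-\mu(f)>0,\qquad \dot q=-\mu'(f)\,q,\qquad \ddot f=\mu(f)\mu'(f)
\]
on $[0,T]$. In particular $\dot f^2-\mu(f)^2$ is constant. If $\mu^2$ is convex, the optimal free path is unique.
\end{proposition}
\begin{proof}
For $\e=0$ the map $\dot w\mapsto X_T$ is continuously differentiable on $L_2[0,T]$, with positive gradient $s\mapsto\exp\int_s^T\mu'(X_r)\DD r$. A minimizer $w$ is constant after $T$, and it is nonzero because $b>x(T)$. It gives $f(T)=b$, since otherwise it could be scaled down. By the multiplier rule, $q=\dot w$ is a nonnegative, and hence positive, multiple of the gradient. The differential equations follow by differentiation.

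The upper bound on $F_\e(t,y)$ follows from Lemma \ref{LD}. For $\eta>0$ the input $s\mapsto w(s)+\eta s$ gives $X_T>b$. This inequality persists under small changes of $(\e,t,y)$ and of the input. Schilder's lower bound and $\eta\to0$ give the lower bound.

Finally, the cost of a path from $x$ to $b$ is $\frac12\int_0^T(\dot f^2+\mu(f)^2)\DD t-\int_x^b\mu(y)\DD y$. This is strictly convex in $f$ if $\mu^2$ is convex.
\end{proof}

The next estimate will produce the prefactor for a start on the boundary. Its first step reads off a logarithmic derivative from an integration by parts formula, an idea used for heat kernels in \cite{MS}.

\begin{proposition}\label{RATIO}
Suppose that the optimal free path is unique. Put $p=q(0)$ and $\lambda=\frac12p^2+p\mu(x)=\frac12(\dot f(0)^2-\mu(x)^2)$. For every $\eta>0$ there is $\delta>0$ such that, for $\e\leqslant\delta$, $|t-T|\leqslant\delta$ and $0\leqslant s\leqslant\delta$,
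\[
p\,e^{-\eta-(\lambda+\eta)s/\e}\leqslant\frac{\e\,\partial_yF_\e(t-s,x)}{F_\e(t,x)}\leqslant p\,e^{\eta-(\lambda-\eta)s/\e}.
\]
\end{proposition}
\begin{proof}
Let $R_s=\exp\int_0^s\mu_\e'(X_r)\DD r$. The Bismut-Elworthy-Li formula \cite{EL}, which holds for bounded measurable test functions, states that
\[
\e\,\partial_yF_\e(t,y)=\EE_y[N;X_t\geqslant b],\qquad
N=\frac1t\int_0^tR_s\DD W_s=\frac1t\Big(R_tW_t-\int_0^tW_s\dot R_s\DD s\Big).
\]
Near $(0,T,x)$, $N$ is a continuous function of $(\e,t,y,W)$, and $|N|\leqslant C\|W\|$. Let $w^\star$ be the minimizer. At $(0,T,x,w^\star)$ we have $N=p$, since there $q(s)=p/R_s$.

For every $r>0$, Lemma \ref{LD} and Proposition \ref{FREE} give
\[
\pp_y(X_t\geqslant b,\ \|W-w^\star\|\geqslant r)\ll F_\e(t,y).
\]
For large $M$, Gaussian tails give $\EE[1+\|W\|;\|W\|>M]\ll F_\e(t,y)$. Therefore
\begin{equation}\label{LOGD}
\e\,\partial_y\log F_\e(t,y)\to p\qquad\text{as }(\e,t,y)\to(0,T,x).
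\end{equation}

Next take a smooth $\phi\geqslant0$ supported in $[-1,1]$ with $\int\phi(\xi)e^{p\xi}\DD\xi=1$. Put $\bar F(t)=\int\phi(\xi)F_\e(t,x+\e\xi)\DD\xi$. By (\ref{LOGD}), as $(\e,t)\to(0,T)$,
\[
\frac{F_\e(t,x+\e\xi)}{F_\e(t,x)}\to e^{p\xi},\qquad
\frac{\e\,\partial_yF_\e(t,x+\e\xi)}{F_\e(t,x)}\to pe^{p\xi},
\]
uniformly in $|\xi|\leqslant1$. In particular $\bar F(t)\sim F_\e(t,x)$. The backward equation and an integration by parts give
\[
\e\bar F'(t)=\int\Big(\mu_\e(x+\e\xi)\phi(\xi)-\tfrac12\phi'(\xi)\Big)\,\e\,\partial_yF_\e(t,x+\e\xi)\,\DD\xi=(\lambda+o(1))\bar F(t).
\]
Integrating $(\log\bar F)'$ over $[t-s,t]$, and using (\ref{LOGD}) at time $t-s$, proves the claim.
\end{proof}

\section{Transient asymptotics for reflected diffusions}\label{S3}
This section proves (\ref{MAIN}) for a single boundary. From now on $0<b<d$ and $0\leqslant x\leqslant d$; for statements about one boundary at $0$ the value of $d$ is irrelevant. Let $Y$, $\bar Y$ and $Z$ be the solutions of (\ref{SDE}) reflected at $0$ only, at $d$ only, and at both points, respectively.

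The Skorokhod map of an interval is Lipschitz continuous in the uniform norm \cite{KLRS}. Hence the reflected equations have a unique solution for every $w\in\Omega$, and it depends continuously on $(\e,w)$. By Girsanov's theorem, the laws of $Y_t$, $\bar Y_t$ and $Z_t$ have no atoms when $t,\e>0$.

Let $G$ be the \emph{backward path}: the solution of the free equation on $[0,T_\e]$, driven by the same input, that ends in $G_{T_\e}=b$. Free solutions do not meet, so $A^\e=\{G_0\leqslant x\}$. Let $H_0^\e$ and $H_d^\e$ be the events that $G$ visits $0$ and $d$. Let $H_*^\e$ be the event that $G$ visits $\{0,d\}$ and that its last visit is to $0$. We omit the superscript when $\e>0$.

We first record Siegmund duality in the form that we need.

\begin{lemma}\label{DUAL}
Up to null sets,
\[
\{Y_{T_\e}\geqslant b\}=A\cup H_0,\quad
\{\bar Y_{T_\e}\geqslant b\}=A\setminus H_d,\quad
\{Z_{T_\e}\geqslant b\}=(A\setminus H_d)\cup H_*.
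\]
\end{lemma}
\begin{proof}
Let $V$ be one of the three processes. By uniqueness, two solutions of its equation cannot cross. If $G$ does not visit a boundary point of $V$, then $G$ is itself such a solution. In that case $G_0\leqslant x$ implies $V_{T_\e}\geqslant b$, and $G_0>x$ implies $V_{T_\e}\leqslant b$.

Otherwise $G$ is a solution from its last boundary visit onwards. If that visit is to $0$, then $V_{T_\e}\geqslant b$. If it is to $d$, then $V_{T_\e}\leqslant b$. It remains to note that $\pp(V_{T_\e}=b)=0$ and $H_0\setminus H_d\subset H_*$.
\end{proof}

We now find the cheapest way to realize $H_0$. Recall $\ts$ from the introduction, and put $S=\min\{T,\ts\}$.

\begin{proposition}\label{BD}
There is a unique $\lambda_0\geqslant0$ such that $v:=\sqrt{\mu^2+2\lambda_0}$ satisfies $\int_0^b\DD y/v(y)=S$. It is positive if and only if $T<\ts$. The functional $I$ has a unique minimizer $w^\circ$ on $H_0^0$, and
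\[
-\lim_{\e\to0}\e\log\pp(H_0)=I(w^\circ)=K:=\int_0^b(v-\mu)\DD y-\lambda_0T.
\]
The backward path $g$ of $w^\circ$ solves $\dot g=\mu(g)$ on $[0,T-S]$ and $\dot g=v(g)$ on $[T-S,T]$. Its only zero is $T-S$.
\end{proposition}
\begin{proof}
As $\lambda_0$ increases from $0$ to $\infty$, the integral $\int_0^b\DD y/v$ decreases from $\int_0^b\DD y/|\mu|$ to $0$. The initial value is $\ts$ if $\mu<0$ on $[0,b]$, and it is infinite if $\mu$ has a zero there. If $\mu>0$ on $[0,b]$, it is the time the noiseless flow takes from $0$ to $b$. This time exceeds $T$, because $x\geqslant0$ and $x(T)<b$. The claims about $\lambda_0$ follow.

Let $w\in H_0^0$ have finite cost and backward path $g$, with $g(s)=0$. We integrate the identity
\[
\tfrac12(\dot g-\mu(g))^2=\tfrac12(\dot g-v(g))^2+(v-\mu)(g)\,\dot g-\lambda_0
\]
over $[s,T]$, and obtain
\[
I(w)=K+\lambda_0s+\frac12\int_s^T(\dot g-v(g))^2\DD t+\frac12\int_{[0,s]\cup[T,T+1]}\dot w^2\DD t.
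\]
Thus $I(w)\geqslant K$. Equality forces $\dot g=v(g)$ on $[s,T]$, so that $s=T-S$, and it forces $\dot w=0$ elsewhere. This choice does give equality, since $\lambda_0(T-S)=0$. If $S<T$, then $\mu(0)<0$, so $g$ is strictly decreasing on $[0,T-S]$. Hence $g$ has only one zero.

The upper bound on $\pp(H_0)$ follows from Lemma \ref{LD}. For $\eta>0$, the input $t\mapsto w^\circ(t)+\eta t$ has a backward path that is negative at time $T-S$. The lower bound follows as in Proposition \ref{FREE}.
\end{proof}

Suppose that $\ts<\infty$, and fix $b'>b$ with $\mu<0$ on $[0,b']$. Define
\[
\psi_\e(y)=\exp\Big(\frac2\e\int_0^y\mu_\e(z)\DD z\Big),\qquad
\Pi_\e=\frac{\int_b^{b'}\psi_\e(y)\DD y}{\int_0^{b'}\psi_\e(y)\DD y},\qquad
\varsigma^2=\int_0^b\frac{\DD y}{|\mu(y)|^3}.
\]
Thus $\Pi_\e$ is the stationary probability of $[b,b']$ for the diffusion reflected in $[0,b']$. Up to $\simeq$ it does not depend on $b'$, and Laplace's method gives
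\begin{equation}\label{PI}
\Pi_\e\sim\frac{\mu(0)}{\mu(b)}\,\psi_\e(b).
\end{equation}
The next proof adapts the change of measure behind the Cram\'er-Lundberg and Segerdahl approximations in ruin theory; see \cite{AA}. We write $\Phi$ for the standard Normal distribution function.

\begin{proposition}\label{STAT}
If $T>\ts$, then $\pp(H_0)\simeq\Pi_\e$. If $(T_\e-\ts)/\sqrt\e\to a\in\rr$, then $\pp(H_0)\sim\Phi(a/\varsigma)\,\Pi_\e$.
\end{proposition}
\begin{proof}
The process $t\mapsto G_{T_\e-t}$ is a diffusion started at $b$, with drift $-\mu_\e$ and volatility $\sqrt\e$. Denote the law of that diffusion by $\hat\pp_b$, and the hitting time of $z$ by $\tau_z$. Then $\pp(H_0)=\hat\pp_b(\tau_0\leqslant T_\e)$. The scale density is $\psi_\e$, so $\Pi_\e=\hat\pp_b(\tau_0<\tau_{b'})$.

Up to time $t$, the density of $\hat\pp_b$ with respect to the law $\pp_b$ of $X$ is $\exp(-\frac2\e\int_0^t\mu_\e(X)\DD X)$. By It\^o's formula, every event $\Gamma\subset\{\tau_0<\infty\}$ determined at time $\tau_0$ satisfies
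\begin{equation}\label{GIR}
\hat\pp_b(\Gamma)=\psi_\e(b)\,\EE_b\Big[\exp\int_0^{\tau_0}\mu_\e'(X_s)\DD s\,;\,\Gamma\Big].
\end{equation}
The noiseless path $y(\cdot)$ of $X$ started at $b$ is decreasing, and it crosses $0$ at time $\ts$ with nonzero speed. Put $\tau=\min\{\tau_0,\tau_{b'}\}$.

Let $T>\ts$, and let $\Gamma$ be the symmetric difference of $\{\tau_0\leqslant T_\e\}$ and $\{\tau_0<\tau_{b'}\}$. On $\Gamma$ either $\tau_{b'}\leqslant T_\e$ or $\tau_0>T_\e$, so $\pp_b(\Gamma)\ll1$ by Lemma \ref{LD}. Moreover, $\tau_0\leqslant T+1+\tau$ on $\Gamma$.

Choose $\ell,c_1>0$ such that, for small $\e$, $|\mu_\e'|\leqslant\ell$ on $\rr$ and $\mu_\e\leqslant-c_1$ on $[0,b']$. For small $\e$ the process $\exp(4\ell X_t/c_1+2\ell t)$ is a supermartingale up to $\tau$. Hence $\EE_be^{2\ell\tau}\leqslant e^{4\ell b/c_1}$. The Cauchy-Schwarz inequality in (\ref{GIR}) now gives $\hat\pp_b(\Gamma)\ll\psi_\e(b)$. With (\ref{PI}) this proves the first claim.

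For the second claim, note that under $\pp_b$ we have $\tau_0\to\ts$ in probability and $\pp_b(\tau=\tau_0)\to1$. On $\{\tau=\tau_0\}$, It\^o's formula for $\int_0^{X_t}\DD z/|\mu(z)|$ gives
\[
\frac{\tau_0-\ts}{\sqrt\e}=\int_0^\tau\frac{\DD B_s}{|\mu(X_s)|}+O(\sqrt\e\,\tau).
\]
The right-hand side converges in probability to $\int_0^{\ts}\DD B_s/|\mu(y(s))|$, which is centered Normal with variance $\varsigma^2$. The exponential in (\ref{GIR}) is bounded on $\{\tau_0\leqslant T_\e\}$. It converges in probability to $\exp\int_0^{\ts}\mu'(y(s))\DD s=\mu(0)/\mu(b)$. The claim follows from (\ref{PI}) and (\ref{GIR}).
\end{proof}

Next we consider a start on the boundary. For later use we treat both boundaries at once. When the optimal free path $f$ is unique, put
\[
\kappa=\frac{2\dot f(0)}{\dot f(0)+\mu(x)}\quad\text{if }x\in\{0,d\}.
\]
For interior starting points put $\kappa=1$.

\begin{proposition}\label{KAPPA}
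We have $\pp_x(V_{T_\e}\geqslant b)\sim\kappa F_\e$, with $0<\kappa<\infty$, in each of the following cases.
\begin{itemize}
\item[(a)] $V=Y$, $x=0$ and $T<\ts$. In this case $f=g$ is the unique optimal free path.
\item[(b)] $V=\bar Y$, $x=d$, and the optimal free path is unique, with $\dot f(0)<0$ and $f<d$ on $(0,T]$.
\end{itemize}
\end{proposition}
\begin{proof}
In case (a) we have $A^0\subset H_0^0$ and $g(0)=0$. So $w^\star=w^\circ$ is the unique minimizer on both sets, and $\dot f(0)=v(0)>|\mu(0)|$. In case (b) we have $\mu(d)=\dot f(0)-p<\dot f(0)<0$.

Let $n=1$ in case (a) and $n=-1$ in case (b). Put $\rho=n(\dot f(0)+\mu(x))$ and $\Psi(r)=\frac12r^2-n\mu(x)r$. In both cases
\[
\rho>0,\qquad \Psi(\rho)=\lambda,\qquad \Psi'(\rho)=n\dot f(0)>0,\qquad \kappa=1+np/\rho.
\]
Take $0<\rho_1<\rho<\rho_2$ close to $\rho$, and then $\eta>0$ with $\Psi(\rho_1)<\lambda-2\eta$ and $\Psi(\rho_2)>\lambda+2\eta$. Put $\lambda_1=\lambda-\eta$ and $\lambda_2=\lambda+\eta$. Choose $\delta<T/2$ as in Proposition \ref{RATIO}, and so small that $\rho_2|\mu_\e(y)-\mu(x)|\leqslant\eta$ for $|y-x|\leqslant\delta$ and $\e\leqslant\delta$. Define
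\[
\theta=\min\big\{\delta,\ \inf\{s:|V_s-x|=\delta\}\big\}.
\]
Let $\tilde V$ equal $V$ up to time $\theta$ and follow the free equation afterwards.

\emph{Step 1: reflection after $\theta$ is negligible.} In case (a) we have $\tilde V\leqslant V$, and in case (b) we have $V\leqslant\tilde V\leqslant X$. So the events $\{V_{T_\e}\geqslant b\}$ and $\{\tilde V_{T_\e}\geqslant b\}$ lie almost surely in $H_0$ in case (a), and in $A$ in case (b). By Lemma \ref{LD}, their parts outside any neighborhood of $w^\star$ have probability $o(F_\e)$.

For $\e=0$ the reflected path driven by $w^\star$ is $f$. Choose $\delta_1\in(0,\delta)$ with $|f-x|\leqslant\delta/2$ on $[0,\delta_1]$. The path $f$ stays away from $x$ on $[\delta_1,T]$. Hence, for $W$ near $w^\star$ and $\e$ small, $\theta\geqslant\delta_1$ and $V$ does not visit $x$ during $[\delta_1,T_\e]$. Then $V=\tilde V$ up to $T_\e$. It follows that
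\[
\pp(V_{T_\e}\geqslant b)=\pp(\tilde V_{T_\e}\geqslant b)+o(F_\e).
\]

\emph{Step 2: the effect of reflection before $\theta$.} Let $\Lambda$ be the nondecreasing regulator of $V$. The strong Markov property and It\^o's formula give
\begin{equation}\label{ITO}
\pp(\tilde V_{T_\e}\geqslant b)=\EE F_\e(T_\e-\theta,V_\theta)=F_\e+n\,\EE\int_0^\theta\partial_yF_\e(T_\e-s,x)\,\DD\Lambda_s.
\end{equation}
Put $Q_i=\e^{-1}\EE\int_0^\theta e^{-\lambda_is/\e}\DD\Lambda_s$. By Proposition \ref{RATIO}, the last expectation in (\ref{ITO}) lies between $pe^{-\eta}Q_2F_\e$ and $pe^{\eta}Q_1F_\e$.

For $M^i_s=\exp(-(\lambda_is+\rho_i|V_s-x|)/\e)$, It\^o's formula gives
\[
\EE M^i_\theta+\rho_iQ_i-1=\frac1\e\,\EE\int_0^\theta\Big(\tfrac12\rho_i^2-n\rho_i\mu_\e(V_s)-\lambda_i\Big)M^i_s\,\DD s.
\]
By our choice of constants, the integrand is negative for $i=1$ and positive for $i=2$. The case $i=1$ gives $Q_1\leqslant1/\rho_1$ and $\EE M^1_\theta\leqslant1$. Since $\theta=\delta$ or $|V_\theta-x|=\delta$, we have $M^2_\theta\leqslant e^{-c/\e}M^1_\theta$ for some $c>0$. The case $i=2$ then gives $Q_2\geqslant(1-e^{-c/\e})/\rho_2$.

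Consequently all limit points of $n\,(\pp(V_{T_\e}\geqslant b)/F_\e-1)$ lie in $[pe^{-\eta}/\rho_2,\,pe^\eta/\rho_1]$. Letting $\rho_1,\rho_2\to\rho$ and $\eta\to0$ completes the proof.
\end{proof}

We can now state the result for a single boundary.

\begin{theorem}\label{ONE}
Let $b>\max\{0,x(T)\}$ and $T_\e\to T$.
\begin{itemize}
\item[(i)] If $x>0$, then $\pp_x(Y_{T_\e}\geqslant b)\simeq F_\e+\one_{\{T>\ts\}}\Pi_\e$.
\item[(ii)] If $x=0$, then
\[
\pp_0(Y_{T_\e}\geqslant b)\ \begin{cases}
\ \sim\kappa F_\e&\text{if }T<\ts,\\
\ \sim\Phi(a/\varsigma)\,\Pi_\e&\text{if }(T_\e-\ts)/\sqrt\e\to a\in\rr,\\
\ \simeq\Pi_\e&\text{if }T>\ts.
\end{cases}
\]
\end{itemize}
\end{theorem}
\begin{proof}
If $x=0$, then $A\subset H_0$. So (ii) follows from Lemma \ref{DUAL} and Propositions \ref{STAT} and \ref{KAPPA}.

Let $x>0$. By Proposition \ref{FREE}, a minimizer on $A^0$ has $\dot w>0$ on $[0,T]$, and its backward path starts at $x$. In contrast, $g(0)=0$ if $T\leqslant\ts$, and $\dot w^\circ=0$ on $(0,T-\ts)$ if $T>\ts$. So $w^\circ$ is not a minimizer on $A^0$, and therefore
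\begin{equation}\label{SEP}
I>\min\{J,K\}\quad\text{on }A^0\cap H_0^0.
\end{equation}
By Lemma \ref{LD},
\begin{equation}\label{OVER}
\pp(A\cap H_0)\ll F_\e+\pp(H_0).
\end{equation}
Hence $\pp(A\cup H_0)\simeq F_\e+\pp(H_0)$. If $T>\ts$, we apply Proposition \ref{STAT}. If $T\leqslant\ts$, then $w^\circ\in A^0$, so $K>J$ and $\pp(H_0)\ll F_\e$.
\end{proof}

\section{Transient asymptotics for doubly reflected diffusions}\label{S4}
We now add the upper boundary, under the condition that
\begin{equation}\label{U}
\min\{\mu,0\}\ \text{ is nonincreasing on }[d',\infty)\text{ for some }d'<d.
\end{equation}
This holds for every nonincreasing drift. Also, $Z$ does not depend on the values of $\mu$ beyond $d$. So (\ref{U}) can be arranged, by choosing these values suitably, whenever $\mu(d)>0$ or $\mu'(d)<0$.

\begin{lemma}\label{BELOW}
Assume (\ref{U}). Every optimal free path satisfies $f<d$ on $(0,T]$. If $x=d$, then also $\dot f(0)<0$.
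\end{lemma}
\begin{proof}
Otherwise $f$ attains its maximum at some $s<T$ with $f(s)\geqslant d$ and $\dot f(s)=0$. By Proposition \ref{FREE}, $\mu(f(s))=-q(s)<0$ and $\dot f(t)^2=\mu(f(t))^2-\mu(f(s))^2$. For $t$ near $s$, condition (\ref{U}) gives $\mu(f(s))\leqslant\mu(f(t))<0$, so $\dot f(t)=0$. Thus $f$ is constant near $s$. By uniqueness for $\ddot f=\mu(f)\mu'(f)$ it is constant on $[0,T]$, which contradicts $f(T)=b<d$.
\end{proof}

\begin{theorem}\label{TWO}
Assume (\ref{U}). Let $\max\{0,x(T)\}<b<d$ and $T_\e\to T$.
\begin{itemize}
\item[(i)] If $0<x<d$, then $\pp_x(Z_{T_\e}\geqslant b)\simeq F_\e+\one_{\{T>\ts\}}\Pi_\e$.
\item[(ii)] If $x=0$, then Theorem \ref{ONE}(ii) holds with $Z$ in place of $Y$.
\item[(iii)] If $x=d$ and the optimal free path is unique, then
\[
\pp_d(Z_{T_\e}\geqslant b)\sim\kappa F_\e+\one_{\{T>\ts\}}\Pi_\e.
\]
\end{itemize}
\end{theorem}
\begin{proof}
On $H_0\setminus H_*$ the backward path visits $0$ and later visits $d$. For $\e=0$ this property defines a closed subset of $H_0^0$. It does not contain $w^\circ$, because $g\leqslant b$ after its only zero. Lemma \ref{LD} gives
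\begin{equation}\label{HSTAR}
\pp(H_*)\simeq\pp(H_0).
\end{equation}
For $x=0$, Lemma \ref{DUAL} shows that $\{Z_{T_\e}\geqslant b\}$ lies between $H_*$ and $H_0$. This proves (ii).

If $0<x<d$, then $I>J$ on $A^0\cap H_d^0$ by Lemma \ref{BELOW}, so $\pp(A\setminus H_d)\simeq F_\e$. If $x=d$, then Lemmas \ref{DUAL} and \ref{BELOW} and Proposition \ref{KAPPA}(b) give $\pp(A\setminus H_d)\sim\kappa F_\e$. In both cases the overlap of $A\setminus H_d$ and $H_*$ is negligible by (\ref{OVER}). Hence
\[
\pp_x(Z_{T_\e}\geqslant b)\simeq\pp(A\setminus H_d)+\pp(H_0).
\]
The term $\pp(H_0)$ is treated as in the proof of Theorem \ref{ONE}.
\end{proof}

The two terms correspond to two ways of reaching $b$. Define
\[
h(t)=\max\{x(t),0\}\quad\text{for }t<T-S,\qquad h(t)=g(t)\quad\text{for }T-S\leqslant t\leqslant T.
\]

\begin{proposition}\label{PATH}
Let $V=Y$, or let $V=Z$ and assume (\ref{U}). Consider the law of $V$ on $C[0,T]$, conditional on $V_{T_\e}\geqslant b$. If $x=0$, it converges weakly to the point mass $\delta_h$. If $x>0$, the optimal free path $f$ is unique, and
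\[
\frac{\kappa F_\e}{\kappa F_\e+\one_{\{T>\ts\}}\Pi_\e}\to\omega,
\]
then it converges weakly to $\omega\delta_f+(1-\omega)\delta_h$.
\end{proposition}
\begin{proof}
Let $x>0$. Up to a negligible overlap, the conditioning event is the union of a subset of $A$ with decay rate $J$ and a subset of $H_0$ with decay rate $K$. Their limiting shares are $\omega$ and $1-\omega$. By Lemma \ref{LD}, $W\to w^\star$ in probability conditional on the first set, and $W\to w^\circ$ conditional on the second. For $x=0$ the whole event is a subset of $H_0$ with decay rate $K$. By continuity it remains to identify the reflected paths driven by $w^\star$ and $w^\circ$.

If $x>0$ and $\omega>0$, then $J\leqslant K$. So $f$ avoids $0$ by (\ref{SEP}), and for $V=Z$ it does not exceed $d$ by Lemma \ref{BELOW}. The reflected path driven by $w^\star$ is therefore $f$.

If $x>0$ and $\omega<1$, then $K\leqslant J$, so $w^\circ\notin A^0$ by (\ref{SEP}). Thus $x\leqslant g(0)$, and this also holds if $x=0$. It follows that $x(T-S)\leqslant g(T-S)=0$. The input $w^\circ$ vanishes up to time $T-S$, and $\mu(0)<0$ if $S<T$. So the reflected path follows $x(\cdot)$ down to $0$, stays there until $T-S$, and then coincides with $g$.
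\end{proof}

\section{Exact asymptotics for reflected and doubly reflected Ornstein-Uhlenbeck}\label{S5}
This section makes the preceding results explicit for the processes of the introduction. We allow $d=\infty$, in which case $Z$ stands for $Y$. We take $\mu(y)=\alpha-\gamma y$ and $\nu=0$, and replace $\e$ by $\e\sigma^2$, so that all costs are divided by $\sigma^2$.

Condition (\ref{U}) holds and $\mu^2$ is convex. The unique optimal free path is the one found in \cite{HMS},
\[
f(t)=x(t)+(b-x(T))\frac{\sinh\gamma t}{\sinh\gamma T}.
\]
Since $X_T$ is Normal, $F_\e(T,x)=\Phi(-\sqrt{2J(T)/\e})$ with $J(T)$ as in (\ref{HMS}). Differentiating $f$ gives
\[
\dot f(0)-\mu(x)=\frac{\gamma(b-x(T))}{\sinh\gamma T},\qquad
\dot f(0)+\mu(x)=\frac{\gamma(b-x(-T))}{\sinh\gamma T},
\]
where $x(-T)=m+(x-m)e^{\gamma T}$. Hence
\begin{equation}\label{KOU}
\kappa=1+\one_{\{0,d\}}(x)\,\frac{b-x(T)}{b-x(-T)},
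\end{equation}
which is read as $1$ for interior $x$. For $\alpha\geqslant0$ put $T_c=\infty$. For $\alpha<0$ put
\[
T_c=\frac1\gamma\log\frac{(b-m)(x-m)+\sqrt{bx(b-2m)(x-2m)}}{m^2},\qquad
K^\star=\frac{\gamma b^2-2\alpha b}{\sigma^2}.
\]

\begin{theorem}\label{OUT}
Let $\alpha\in\rr$, $x\in[0,d]$, $T>0$ and $\max\{0,x(T)\}<b<d\leqslant\infty$.
\begin{itemize}
\item[(i)] If $T<T_c$, then
\[
\pp_x(Z_T\geqslant b)\sim\kappa\,\sqrt{\frac{\e}{4\pi J(T)}}\;e^{-J(T)/\e}.
\]
Conditional on this event, $Z$ converges in probability to $f$.
\item[(ii)] If $T\geqslant T_c$, then
\[
\pp_x(Z_T\geqslant b)\sim\chi\,\frac{|m|}{b+|m|}\;e^{-K^\star/\e},
\]
where $\chi=\frac12$ if $x=0$ and $T=T_c$, and $\chi=1$ otherwise. Conditional on this event, $Z$ converges in probability to
\[
h(t)=\max\big\{x(t),\ 0,\ m+(b-m)e^{-\gamma(T-t)}\big\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
We apply Theorems \ref{ONE} and \ref{TWO}, Proposition \ref{PATH}, and the relation $\Phi(-z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$. If $\alpha\geqslant0$, then $\ts=\infty$ and the result follows.

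Let $\alpha<0$, and put $u_b=1+b/|m|$ and $u_x=1+x/|m|$. Then $e^{\gamma\ts}=u_b$, and (\ref{PI}) reads $\Pi_\e\sim u_b^{-1}e^{-K^\star/\e}$. If $T\geqslant\ts$, then $g(t)=m+(b-m)e^{-\gamma(T-t)}$ on $[T-\ts,T]$. For $x=0$ we have $T_c=\ts$, and the result follows again.

For $x>0$ we have to compare $J(T)$ with $K^\star$ when $T>\ts$. With $R=e^{\gamma T}$,
\[
J(T)-K^\star=\frac{\gamma m^2}{\sigma^2}\,\frac{\Delta(R)}{R^2-1},\qquad
\Delta(R)=(R-u_bu_x)^2-(u_b^2-1)(u_x^2-1).
\]
The larger root of $\Delta$ is $e^{\gamma T_c}$. The conditions $T>\ts$ and $b>x(T)$ say that $R>R_0:=\max\{u_b,u_x/u_b\}$. Now
\begin{align*}
\Delta(u_b)&=(u_x-1)(u_x+1-2u_b^2)<0&&\text{if }u_x\leqslant u_b^2,\\
\Delta(u_x/u_b)&=(u_b^2-1)(1-u_x^2/u_b^2)<0&&\text{if }u_x>u_b^2.
\end{align*}
So $R_0$ lies strictly between the two roots. Hence $T_c>\ts$, and for $R>R_0$ the difference $J(T)-K^\star$ has the sign of $T-T_c$. At $T=T_c$ the stationary term dominates, since $F_\e/\Pi_\e=O(\sqrt\e)$.
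\end{proof}

For $\alpha<0$ and $x>0$ the root $e^{\gamma T_c}$ is simple, so $J'(T_c)>0$. The decay rate thus has a corner at $T_c$, where the most likely path jumps from $f$ to $h$. Our results also resolve this jump. For $r\in\rr$ and
\[
T_\e=T_c+\frac{\e}{J'(T_c)}\Big(\frac12\log\e+r\Big),
\]
Theorems \ref{ONE} and \ref{TWO} and a Taylor expansion of $J$ give
\[
e^{K^\star/\e}\,\pp_x(Z_{T_\e}\geqslant b)\to\frac{\kappa\,e^{-r}}{\sqrt{4\pi K^\star}}+\frac{|m|}{b+|m|}.
\]
By Proposition \ref{PATH}, the conditioned process follows $f$ or $h$ with limiting probabilities proportional to these two terms.

\medskip

We next turn to the case left open in \cite{HMS}.

\begin{corollary}\label{OPEN}
Let $0<b<d<m$, $x\in[0,d]$ and $T>0$. If $b>x(T)$, then Theorem \ref{OUT}(i) applies. If $b<x(T)$, put $u_y=(m-y)/(m-d)$ and define $T_c'$ by
\[
e^{\gamma T_c'}=u_bu_x+\sqrt{(u_b^2-1)(u_x^2-1)}.
\]
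Then, with $\kappa$ as in (\ref{KOU}),
\[
\pp_x(Z_T\leqslant b)\sim
\begin{cases}
\displaystyle\kappa\,\sqrt{\frac{\e}{4\pi J(T)}}\;e^{-J(T)/\e}&\text{if }T<T_c',\\[4mm]
\displaystyle\chi\,\frac{m-d}{m-b}\,\exp\Big(-\frac{\gamma\,[(m-b)^2-(m-d)^2]}{\e\sigma^2}\Big)&\text{if }T\geqslant T_c'.
\end{cases}
\]
Here $\chi=\frac12$ if $x=d$ and $T=T_c'$, and $\chi=1$ otherwise. The conditioned process converges to $f$ in the first case, and to $t\mapsto\min\{x(t),\,d,\,m+(b-m)e^{-\gamma(T-t)}\}$ in the second.
\end{corollary}
\begin{proof}
The first claim holds because $\alpha>0$. For the lower tail, apply Theorem \ref{OUT} to $d-Z$, which is a \DROU{} process with mean $d-m<0$.
\end{proof}

Finally we let the horizon grow as the noise vanishes.

\begin{theorem}\label{LONG}
Let $x\in[0,d]$ and $\max\{0,m\}<b<d\leqslant\infty$. If $T_\e\to\infty$, at any speed, then
\[
\pp_x(Z_{T_\e}\geqslant b)\sim
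\begin{cases}
F_\e(T_\e,x)&\text{if }\alpha>0,\\
F_\e(T_\e,x)+F_\e(T_\e,-x)&\text{if }\alpha=0,\\
|m|\,(b+|m|)^{-1}e^{-K^\star/\e}&\text{if }\alpha<0.
\end{cases}
\]
\end{theorem}
\begin{proof}
In this proof we write $T$ for $T_\e$. Note that Lemma \ref{DUAL} holds for every horizon. Let either $(V,z)=(Y,0)$ and $\alpha>0$, or $(V,z)=(\bar Y,d)$ and $d<\infty$. We first show that
\begin{equation}\label{CLAIM}
\pp_x(V_T\geqslant b)\sim F_\e.
\end{equation}

Let $k_t(y,y')$ be the transition density of $X$. Then $\partial_yF_\e(t,z)=e^{-\gamma t}k_t(z,b)$, which extends continuously to $t=0$ because $z\neq b$. We apply It\^o's formula as in (\ref{ITO}) up to a time $t<T$, and let $t\uparrow T$. This gives
\[
|\pp_x(V_T\geqslant b)-F_\e|=\EE\int_0^Te^{-\gamma(T-s)}k_{T-s}(z,b)\,\DD\Lambda_s.
\]

By Tanaka's formula, $|X-z|$ solves an equation reflected at $0$ whose drift is at most $|\mu(z)|-\gamma|X-z|$. Since $\mu(z)$ points inwards, $|V-z|$ has drift exactly $|\mu(z)|-\gamma|V-z|$. By comparison, $\pp(|V_s-z|<\eta)\leqslant\pp(|X_s-z|<\eta)$. The regulator is half the local time of $|V-z|$ at $0$, that is,
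\[
\Lambda_t=\lim_{\eta\downarrow0}\frac{\e\sigma^2}{2\eta}\int_0^t\one_{\{|V_s-z|<\eta\}}\DD s.
\]
So Fatou's lemma bounds the measure $\EE\,\DD\Lambda_s$ by $\e\sigma^2k_s(x,z)\DD s$. Therefore
\begin{equation}\label{BR}
|\pp_x(V_T\geqslant b)-F_\e|\leqslant\e\sigma^2k_T(x,b)\int_0^Te^{-\gamma(T-s)}\beta_s(z)\,\DD s,
\end{equation}
where $\beta_s$ is the density of $X_s$ given $X_T=b$. The standard bound on Mills' ratio gives $\e k_T(x,b)=O(F_\e)$.

The density $\beta_s$ is Normal, with mean $f(s)$ and variance
\[
\frac{\e\sigma^2\sinh(\gamma s)\sinh(\gamma(T-s))}{\gamma\sinh\gamma T}\leqslant\frac{\e\sigma^2}{2\gamma}.
\]
The mean is a convex combination of $x$, $b$ and $m$, in which $x$ has weight $\sinh(\gamma(T-s))/\sinh\gamma T\leqslant e^{-\gamma s}$. These three points lie on the same side of $z$, so
\[
|f(s)-z|\geqslant(1-e^{-\gamma s})\min\{|m-z|,|b-z|\}.
\]
For $T\geqslant2$ and small $\e$ it follows that $\beta_s(z)\leqslant C(\e s)^{-1/2}e^{-cs/\e}$ when $s\leqslant1$, and $\beta_s(z)\leqslant e^{-c/\e}$ when $1\leqslant s<T$. The integral in (\ref{BR}) is thus $O(e^{-\gamma T}+e^{-c/\e})$. This proves (\ref{CLAIM}).

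If $\alpha>0$, the theorem follows, since $\{Z_T\geqslant b\}$ lies between $\{\bar Y_T\geqslant b\}$ and $\{Y_T\geqslant b\}$.

If $\alpha=0$, then $Y$ has the law of $|X|$, so $\pp_x(Y_T\geqslant b)=F_\e(T,x)+F_\e(T,-x)$. By Lemma \ref{DUAL}, replacing $Y$ by $Z$ reduces the probability by at most $\pp(A\cap H_d)+\pp(H_0\setminus H_*)$. The first term is $o(F_\e)$ by (\ref{CLAIM}). After hitting $0$, the time-reversed backward path is symmetric about $0$. So the second term equals $2\,\pp(H_0\setminus H_*,\,G_0\leqslant0)$, which is at most $2\,\pp(A\cap H_d)$.

If $\alpha<0$, fix $t_1>\ts$. For $T\geqslant t_1$, Lemma \ref{DUAL} gives
\[
\hat\pp_b(\tau_0\leqslant t_1,\ \tau_0<\tau_d)\leqslant\pp_x(Z_T\geqslant b)\leqslant F_\e+\hat\pp_b(\tau_0<\infty).
\]
The left-hand side is $\sim\Pi_\e$ by (\ref{HSTAR}) and Proposition \ref{STAT}, applied with starting point $0$ and horizon $t_1$. The last term equals $\int_b^\infty\psi_\e/\int_0^\infty\psi_\e\sim\Pi_\e$. Finally $F_\e\ll\Pi_\e$, since $J(T)\to\gamma(b-m)^2/\sigma^2>K^\star$.
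\end{proof}

\section{Discussion on the assumptions}\label{S6}
Condition (\ref{U}) cannot simply be dropped. Take $\mu(y)=y-51$, $\nu=0$, $d=50$, $x=b=49$ and $T=3$. Then $T<\ts=\log(51/2)$, so $\pp(H_0)\ll F_\e$. The unique optimal free path is $f(t)=51-2\cosh(t-\frac32)/\cosh\frac32$, and $f(\frac32)>d$. Lemma \ref{LD} gives $\pp(A\setminus H_d)\ll F_\e$, and hence $\pp_x(Z_T\geqslant b)\ll F_\e$. In this example the upper boundary obstructs the cheapest free path and changes the decay rate. We have not determined the exact asymptotics in such cases.

For nonlinear drifts we have also not treated a start at $d$ with several optimal free paths, for which $\kappa$ would depend on the path. Neither restriction affects \ROU{} or \DROU. The remaining restriction $b<d$ is necessary: the level $b=d$, which the statement of \cite[Thm.\ 4.2]{HMS} admits, gives probability zero, because $Z_T$ has no atom at $d$.

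{\small
\begin{thebibliography}{99}
\bibitem{AO} R.F. Anderson and S. Orey. Small random perturbation of dynamical systems with reflecting boundary. \emph{Nagoya Math. J.} 60:189--216, 1976.
\bibitem{AA} S. Asmussen and H. Albrecher. \emph{Ruin Probabilities}, 2nd ed. World Scientific, 2010.
\bibitem{Az} R. Azencott. Petites perturbations al\'eatoires des syst\`emes dynamiques: d\'eveloppements asymptotiques. \emph{Bull. Sci. Math.} 109:253--308, 1985.
\bibitem{CS} P. Clifford and A. Sudbury. A sample path proof of the duality for stochastically monotone Markov processes. \emph{Ann. Probab.} 13:558--565, 1985.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{DP} H. Doss and P. Priouret. Petites perturbations de syst\`emes dynamiques avec r\'eflexion. In \emph{S\'eminaire de Probabilit\'es XVII}, Lecture Notes in Math. 986. Springer, 1983.
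\bibitem{EL} K.D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125:252--286, 1994.
\bibitem{GW} P.W. Glynn and R.J. Wang. Central limit theorems and large deviations for additive functionals of reflecting diffusion processes. arXiv:1307.1574, 2013.
\bibitem{Har} J.M. Harrison. \emph{Brownian Motion and Stochastic Flow Systems}. Wiley, 1985.
\bibitem{HMS} G. Huang, M. Mandjes and P. Spreij. Limit theorems for reflected Ornstein-Uhlenbeck processes. arXiv:1304.0332, 2013.
\bibitem{Kn} C. Knessl. On the transient behavior of the M/M/$m$/$m$ loss model. \emph{Stochastic Models} 6:749--776, 1990.
\bibitem{KLRS} \L. Kruk, J. Lehoczky, K. Ramanan and S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. \emph{Ann. Probab.} 35:1740--1768, 2007.
\bibitem{Lin} V. Linetsky. On the transition densities for reflected diffusions. \emph{Adv. Appl. Probab.} 37:435--460, 2005.
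\bibitem{MS} P. Malliavin and D.W. Stroock. Short time behavior of the heat kernel and its logarithmic derivatives. \emph{J. Differential Geom.} 44:550--570, 1996.
\bibitem{MR} M. Mandjes and A. Ridder. A large deviations approach to the transient of the Erlang loss model. \emph{Performance Evaluation} 43:181--198, 2001.
\bibitem{SW} A. Shwartz and A. Weiss. \emph{Large Deviations for Performance Analysis}. Chapman \& Hall, 1995.
\bibitem{Sieg} D. Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.} 4:914--924, 1976.
\bibitem{SR} K. Sigman and R. Ryan. Continuous-time monotone stochastic recursions and duality. \emph{Adv. Appl. Probab.} 32:426--445, 2000.
\bibitem{WG1} A.R. Ward and P.W. Glynn. A diffusion approximation for a Markovian queue with reneging. \emph{Queueing Syst.} 43:103--128, 2003.
\bibitem{WG2} A.R. Ward and P.W. Glynn. Properties of the reflected Ornstein-Uhlenbeck process. \emph{Queueing Syst.} 44:109--123, 2003.
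\bibitem{Zhao} F. Zhao, Y. Li, J. Wang, X. Liu and D. Jin. Exact asymptotics for the exit time probabilities of scalar Ornstein-Uhlenbeck bridges. arXiv:2603.02054, 2026.
\bibitem{ZK} Q. Zhen and C. Knessl. Some asymptotic results for the transient distribution of the Halfin-Whitt diffusion process. arXiv:1309.2704, 2013.
\end{thebibliography}
}
\end{document}
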